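# Falling Prices Undo Item Blocking for Gross Substitutes in a Competitive Diffusion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the utility-driven independent cascade model (UIC), a user who adopts a poor item early may refuse a better one later and hide it from everyone downstream. Banerjee, Chen and Lakshmanan showed that this *item blocking* makes social welfare non-monotone, non-submodular and hard to approximate. We ask whether the network host can undo it by changing prices over time. Users remain myopic, and any surcharge is refunded in equal shares afterwards.

For gross substitutes valuations, the answer is yes. A randomized schedule with polynomially many price cuts gives every user, up to an arbitrarily small expected loss, the utility of the best bundle of items whose seeds reach her. The schedule does not depend on the edges, the seeds or the realized noise. For every other monotone submodular valuation, some base prices make this impossible on two nodes.

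Under a second-moment condition on the noise, we obtain a $(1-1/e-\epsilon)$-approximation for choosing seeds and a schedule for gross substitutes, with any prior allocation. At constant prices, the problem is NP-hard to approximate within $n^{1-\epsilon}$ on $n$ nodes, even for a unit-demand valuation on four items. We also show that without randomization, equal price cuts can leave a loss exponentially larger than the cut.

## 1 Introduction

Influence maximization asks for a few seed users from whom a campaign will spread widely [1]. The UIC model [2] adds economic behavior. Items have values and prices, and a user adopts the most useful bundle among the items she has heard of. She passes on only what she adopts, and she never gives up an item.

Banerjee, Chen and Lakshmanan [3] studied UIC with competing items. In their problem, CWelMax, a host seeds some items on top of a prior allocation of the others, and seeks to maximize the total utility. Their general guarantee is $\frac{u_{\min}}{u_{\max}}(1-\frac1e-\epsilon)$, where the first factor compares the worst item with the best bundle. They also prove that a constant guarantee is NP-hard to obtain.

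The cause is item blocking. Suppose two mutually exclusive items have utilities 10 and 1, and an influential user hears of the second one first. She takes it, and her followers never see the better item.

Prices are part of UIC, but [2, 3] hold them constant. In the example, a temporary surcharge of 5 on both items would let the better item spread alone, after which the surcharge could be lifted. This suggests our question: *can a public price schedule remove item blocking on every network at once?*

For one buyer who sees all the items, a slowly falling price simulates the greedy algorithm. A network adds two difficulties. A user sees only what her neighbors chose for themselves. Moreover, a small mistake by one user can delay an item and cause a larger mistake downstream.

We treat surcharges as transfers and keep the myopic users of UIC. Our benchmark is the *unblocked welfare*, in which each user receives the best bundle of items whose seeds reach her. With $n$ users and $m$ items, our contributions are as follows.

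- **Constant prices.** With a prior allocation, CWelMax is NP-hard to approximate within $n^{1-\epsilon}$, even for a unit-demand valuation on four items (Theorem 1).
- **A characterization.** Without noise, a monotone submodular valuation lets price schedules attain the unblocked welfare for all base prices, networks and allocations if and only if it is gross substitutes (Corollary 1).
- **A polynomial schedule.** For gross substitutes and any noise allowed by UIC, $O(nm^3/\epsilon^3)$ price levels with small random offsets bring every user within $\epsilon\bar u$ of her benchmark in expectation (Theorem 5). Here $\bar u$ is the sum of the items' expected truncated utilities.
- **An optimal ratio.** For gross substitutes, seeds and a schedule can be chosen with ratio $1-1/e-\epsilon$, for any number of items and any prior allocation (Theorem 7). The running time is polynomial under a second-moment condition.
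- **The number of cuts.** Without the offsets, errors can grow exponentially along a path, even for gross substitutes (Theorem 8). Under matroid competition, which includes pure competition, logarithmically many levels suffice at fixed accuracy. Nonincreasing surcharges need $\Omega(\log n)$ levels (Theorems 6 and 9).

Earlier work is discussed in §2, and §3 defines the model. We give structural results in §4, algorithms in §5 and lower bounds on schedules in §6. All results are theoretical.

## 2 Background & Related Work

**Welfare under UIC.** For complementary items, [2] gives a $(1-1/e-\epsilon)$-approximation. For competing items, [3] gives the bound above, and also $\frac1m(1-1/e-\epsilon)$ when there is no prior allocation. It reaches $1-1/e-\epsilon$ when competition is pure and the only item to be seeded is superior to all others. We reach that ratio for all gross substitutes by giving the host an additional instrument. Theorem 1 shows that seed selection alone cannot do so unless P = NP.

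**Pricing over time.** The closest pricing work is by Balcan and Constantin [4]. They post decreasing prices for goods in unlimited supply, and use the nested optimal bundles of gross substitutes to bound revenue. Their buyers do not depend on neighbors for access to items. Kleinberg, Waggoner and Weyl [5] show that a descending price coordinates costly search. Cohen-Addad et al. [6] and Berger et al. [7] use dynamic prices to allocate scarce goods. Our converse is a maximal domain theorem in the spirit of [7, 8]. Pricing on social networks has also been studied for revenue from one product [9]. Our random offsets adapt the isolation technique of [10].

**Gross substitutes.** Write $A+i$ for $A\cup\{i\}$, $A-i$ for $A\setminus\{i\}$, and $U(i\mid A)$ for $U(A+i)-U(A)$. A set function $U$ is *gross substitutes* (GS) if raising some prices never forces a buyer to drop an item whose price is unchanged [11]. We use three facts, collected in [12, §3].

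**(G1)** $U$ is GS if and only if for all $X,Y$ and $i\in X\setminus Y$, either
$$U(X)+U(Y)\le U(X-i)+U(Y+i),$$
or some $j\in Y\setminus X$ satisfies $U(X)+U(Y)\le U(X-i+j)+U(Y+i-j)$ [13].

**(G2)** If $U$ is GS and $|X|<|Y|$, then some $j\in Y\setminus X$ satisfies $U(X)+U(Y)\le U(X+j)+U(Y-j)$.

**(G3)** $U$ is GS if and only if it is submodular and, for all $B$ and distinct $i,j,k\notin B$ [14],
$$U(B+i+j)+U(B+k)\le\max\{U(B+i+k)+U(B+j),\ U(B+j+k)+U(B+i)\}.$$

Adding an additive function preserves GS. Every submodular function on two items is GS. So is every assignment valuation, which values a bundle by a maximum-weight matching of its items to slots [15]. Unit-demand valuations are the case of one slot.

## 3 UIC Model under a Price Schedule

**Review of UIC.** The network is a directed graph on a set $V$ of $n$ nodes, and each edge is independently *live* with a given probability. There is a set $\mathbf I$ of $m$ items. All users share the utility
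$$U(I)=\mathcal V(I)-\mathcal P(I)+\mathcal N(I).$$
The valuation $\mathcal V$ is monotone and submodular, with $\mathcal V(\emptyset)=0$. The base price $\mathcal P$ is additive and nonnegative. The noise $\mathcal N$ is additive, with independent zero-mean terms drawn once for the whole diffusion. A *possible world* $w$ fixes the live edges and the noise. We omit $w$ when it is clear.

An allocation is a set $\mathcal S\subseteq V\times\mathbf I$. In each round, the *desire set* $R(v)$ consists of the items allocated to $v$ and those held by its live in-neighbors after the previous round.

**Schedules.** A schedule $\pi$ specifies a surcharge $\pi_t(i)\ge0$ for each round $t$ and item $i$. In round $t$, a node holding $A$ moves to a set $T$ that maximizes
$$U(T)-\sum_{i\in T\setminus A}\pi_t(i)\qquad\text{subject to }A\subseteq T\subseteq R(v).$$
It chooses an inclusion-minimal maximizer, and other ties are broken arbitrarily. The case $\pi=0$ is the diffusion of [3]. The rule and submodularity give two consequences.

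**(A1)** Each $i\in T\setminus A$ has $U(i\mid B)>\pi_t(i)$ for every $B\subseteq T-i$.

**(A2)** Each $i\in R(v)\setminus T$ has $U(i\mid T)\le\pi_t(i)$.

The host returns the collected surcharges in equal shares at the end, and users disregard this refund when they choose. If $A(v)$ is the final bundle of $v$, the welfare is therefore
$$\rho_\pi(\mathcal S)=\mathbb E\sum_vU(A(v)).$$

**Problem 1 (CWelMax with a schedule).** Given a prior allocation $\mathcal S^P$ of some items and a seed budget $b_i$ for each remaining item, choose an allocation $\mathcal S$ of the remaining items within the budgets, and a schedule $\pi$, to maximize $\rho_\pi(\mathcal S\cup\mathcal S^P)$.

We discard any item that has neither a prior seed nor a positive budget.

**Unblocked welfare.** Let $D(v)$ be the set of items that have a seed with a live path to $v$, possibly of length zero. Define
$$f(D)=\max_{I\subseteq D}U(I),\qquad F(\mathcal S)=\mathbb E\sum_v f(D(v)).$$
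The *regret* of $v$ is $f(D(v))-U(A(v))$. Since $A(v)\subseteq D(v)$, we have $\rho_\pi\le F$. This bound would hold even for personalized or adaptive prices and subsidies.

## 4 Properties of UIC

We begin by showing that GS does not make the problem easy at constant prices. The reduction uses an idea from [3]: one item blocks the blocker of a valuable item.

**Theorem 1.** *For every fixed $\epsilon>0$, CWelMax with a prior allocation and $\pi=0$ is NP-hard to approximate within a factor $n^{1-\epsilon}$. This holds for a unit-demand valuation on four items, with no noise and all edge probabilities equal to 1.*

*Proof.* Take a Set Cover instance with budget $k$, in which every element lies in some set. Use the items below, where $n\ge10$ is the number of nodes in the construction. The value of a bundle is the largest value in it.

| Item | Value | Price | Utility |
|---|---|---|---|
| $g$ | 3 | 2 | 1 |
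| $x$ | 5 | 3 | 2 |
| $y$ | $n$ | $n-4$ | 4 |
| $z$ | $n$ | 1 | $n-1$ |

A node adopts at most one item per round. It takes the desired item of highest utility, provided that this utility exceeds every value it already holds.

Create a node for each set, with edges to nodes for its elements. One node, seeded with $y$, reaches each element through a private relay node. Every element points to each of $L$ *collectors*, which are seeded with $g$. A path on four nodes starts at a seed of $z$, and its last node points to every collector. Only $x$ remains to be seeded, with budget $k$.

If a cover exists, seed it. Every element adopts $x$ in round 2 and then refuses $y$. Every collector refuses $x$ and adopts $z$ in round 5. The welfare is at least $L(n-3)$.

If no cover exists, then for any $k$ seeds, some element has no seed of $x$ on itself, its relay or its sets. The seed of $y$ never adopts $x$, so this element adopts $y$ in round 3. Every collector not seeded with $x$ adopts $y$ in round 4 and refuses $z$. At most $k+4$ nodes hold $z$, and all others have utility at most 4. The welfare is at most $(k+8)n$.

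The gap is $\Omega(L/k)$. It exceeds $n^{1-\epsilon}$ when $L$ is a sufficiently large polynomial in the size of the Set Cover instance. ∎

Outside GS, some loss is unavoidable, because a node may have to sacrifice its own utility to pass an item on.

**Theorem 2.**

*(a) Suppose a monotone submodular $\mathcal V$ violates an inequality of (G3) by $\Delta>0$. Then there are base prices and an allocation on two nodes, without noise, for which every schedule leaves some node with regret at least $\Delta/3$.*

*(b) For infinitely many $n$, there are a noiseless instance with a monotone submodular valuation and an allocation $\mathcal S$ such that $\rho_\pi(\mathcal S)=O(n^{-1/2})F(\mathcal S)$ for every $\pi$.*

*Proof.* (a) Let $B,i,j,k$ witness the violation, and put
$$c_{xy}=\mathcal V(x\mid B)-\mathcal V(x\mid B+y).$$
This quantity is symmetric in $x$ and $y$, and $0\le c_{xy}\le\mathcal V(x\mid B)$. The violation says that $\min(c_{ik},c_{jk})=c_{ij}+\Delta$.

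Set $\theta=\Delta/3$ and $a=c_{ij}+2\theta$. Make the items of $B$ free, and price $i,j,k$ so that
$$U(i\mid B)=U(j\mid B)=a,\qquad U(k\mid B)=a+\theta.$$
These prices are nonnegative, because $c_{ik},c_{jk}\ge a+\theta$. Relative to $U(B)$, adding $\{i,j\}$ gains $a+2\theta$, while adding $\{i,k\}$ or $\{j,k\}$ gains at most $a$. No bundle is better than its union with $B$.

Seed $u$ with $B+i+k$, seed $v$ with $j$, and add an edge $u\to v$ of probability 1. If $u$ adopts $i$, its regret is at least $\theta$. Otherwise $v$ cannot adopt $i$, and the regret of $v$ is at least $\theta$.

(b) Take a projective plane of prime order $q$, with $N=q^2+q+1$ points and $N$ lines. These are the $n=2N$ nodes. Each point has an edge of probability 1 to each line through it. The items are the incident pairs $(p,\ell)$, and $(p,\ell)$ is seeded at $p$.

Two items *conflict* if their lines differ. Let $U(I)$ be $|I|$ minus $nm$ times the number of conflicting pairs in $I$. This function is submodular, and it comes from a monotone valuation when each item has price $nm^2$. Here $F(\mathcal S)=N+N(q+1)$.

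If any node holds a conflicting pair, the welfare is at most zero. Otherwise each point holds at most one item. A line node holding items of another line holds only one, since two lines meet in one point. Line nodes holding items of their own lines hold at most $N$ items in total, one per point. So the welfare is at most $3N=\frac{3}{q+2}F(\mathcal S)$. ∎

For GS, the benchmark has the properties that welfare lacks.

**Theorem 3.** *If $\mathcal V$ is GS, then in every world $\sum_v f(D(v))$ is a monotone submodular function of $\mathcal S$. Hence so is $F$.*

*Proof.* The function $f$ is monotone, and its submodularity is a standard consequence of (G1). Take distinct $i,j\notin D$. Let $X$ be optimal in $D+i+j$ and $Y$ optimal in $D$. If $i\in X$, then (G1) gives $X'\subseteq D+j$ and $Y'\subseteq D+i$ with no smaller total utility. If $i\notin X$, then $X$ and $Y$ already have this form. So
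$$f(D+i+j)+f(D)\le f(D+i)+f(D+j).$$

Adding $(s,i)$ to $\mathcal S$ replaces $D(v)$ by $D(v)+i$ for exactly the nodes $v$ reachable from $s$. Each $D(v)$ grows with $\mathcal S$, so the gain is nonnegative and nonincreasing in $\mathcal S$. ∎

## 5 Approximation Algorithms

**Markdowns.** A *markdown* has levels $\tau_1>\dots>\tau_k=0$ and offsets $r_i\ge0$. Phase $\ell$ lasts $n$ rounds, during which item $i$ has surcharge $\tau_\ell+r_i$. The last surcharges then stay in force. We put $\tau_0=\infty$. Offsets are zero unless stated otherwise.

**Utility scale.** Let $U^+(i)=\max(0,U(i))$ be the truncated utility, and let $\bar u=\sum_i\mathbb E[U^+(i)]$. We assume $\bar u>0$. Submodularity gives $f(\mathbf I)\le\sum_iU^+(i)$, so $\mathbb E[f(\mathbf I)]\le\bar u$. By (A1), adopted bundles have nonnegative utility, so no regret exceeds $f(\mathbf I)$.

**Lemma 1.** *At the end of a phase, suppose $v$ holds $A$, and $i\notin A$ is allocated to $v$ or held by a live in-neighbor. Then $U(i\mid A)$ is at most the surcharge on $i$.*

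*Proof.* By (A1) and (A2), a desired item that is refused once is refused for the rest of the phase. So an item adopted in round $t>1$ of the phase was adopted by a live in-neighbor in round $t-1$. Tracing back gives $t$ distinct adopters. Thus an item adopted in round $n$ is held by every node. The item $i$ is not, so it was in $R(v)$ in round $n$, and (A2) applies. ∎

**Lemma 2.** *For $H>0$, let $B_H$ be the event that at least two items have utility above $H$. Then $\mathbb E[f(\mathbf I)\mathbf 1_{B_H}]\le\bar u^2/H$.*

*Proof.* On $B_H$, for every $i$ there is some $j\ne i$ with $U(j)>H$. By independence and Markov's inequality, the expectation is at most
$$\sum_{i\ne j}\mathbb E[U^+(i)]\Pr[U(j)>H]\le\bar u^2/H.\qquad∎$$

### 5.1 StepDown Algorithm

For $H$ a multiple of $\delta$, StepDown$(H,\delta)$ is the markdown with levels $H,H-\delta,\dots,0$. We analyze it through a condition that applies to any levels.

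Call a set a *greedy bundle of $D$* if it can be built from $\emptyset$ by repeatedly adding an item of $D$ with largest marginal utility. The following fact is known; see [4, 16].

**Lemma 3.** *If $U$ is GS, a greedy bundle of $D$ has the largest utility among the subsets of $D$ of its size.*

*Proof.* Let $X$ and $Y$ be best subsets of sizes $s$ and $s+1$. By (G2), some $j\in Y\setminus X$ has
$$U(X+j)\ge U(Y)+U(X)-U(Y-j)\ge U(Y).$$
The claim follows by induction on $s$. ∎

The next lemma handles the network. Think of $A'$ as an upstream bundle and $A$ as a downstream one. If the downstream node wants nothing that its neighbor holds, then it also wants nothing that its neighbor refused.

**Lemma 4.** *Let $U$ be GS, and let $A'$ be a best subset of $D'$ of its size. Suppose $U(j\mid A)\le\tau$ for all $j\in A'\setminus A$. If $i\in D'\setminus(A\cup A')$ and $U(i\mid A')\le\tau$, then $U(i\mid A)\le\tau$.*

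*Proof.* Apply (G1) to $X=A+i$, $Y=A'$ and $i$. The first alternative gives $U(i\mid A)\le U(i\mid A')\le\tau$. The second gives some $j\in A'\setminus A$ with
$$U(A+i)+U(A')\le U(A+j)+U(A'+i-j)\le U(A+j)+U(A').$$
Then $U(i\mid A)\le U(j\mid A)\le\tau$. ∎

Say that the levels *separate* $D$ if the following holds for every greedy bundle $A$ of $D$ and every $\ell$. If the largest marginal $U(i\mid A)$ over $i\in D\setminus A$ lies in $(\tau_\ell,\tau_{\ell-1}]$, then every item of $D\setminus A$ with marginal above $\tau_\ell$ attains it.

**Lemma 5.** *Fix a world, and let $U$ be GS. If the levels of a markdown without offsets separate every $D(v)$, then every node has zero regret.*

*Proof.* We show by induction that after phase $\ell$, the bundle $A_v$ of every node $v$ has two properties:

1. $A_v$ is a greedy bundle of $D(v)$.
2. $U(i\mid A_v)\le\tau_\ell$ for all $i\in D(v)\setminus A_v$.

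Both hold for $\ell=0$.

List the items that $v$ adopts in phase $\ell$ in order, breaking ties within a round arbitrarily. Suppose $i$ is added to the greedy bundle $B$. By (A1), $U(i\mid B)>\tau_\ell$. By property 2 for the previous phase and submodularity, no item of $D(v)\setminus B$ has marginal above $\tau_{\ell-1}$. Separation shows that $i$ has the largest marginal, so $B+i$ is greedy. This proves property 1 for all nodes.

For property 2, fix $i\in D(v)$ and a live path from a seed of $i$ to $v$. We claim that every node $u$ on the path either holds $i$ or has $U(i\mid A_u)\le\tau_\ell$. Lemma 1 gives this for the seed, and for any node whose predecessor holds $i$.

Suppose that neither $u$ nor its predecessor $u'$ holds $i$. By induction along the path, $U(i\mid A_{u'})\le\tau_\ell$. By Lemma 1, every $j\in A_{u'}\setminus A_u$ has $U(j\mid A_u)\le\tau_\ell$. By property 1 and Lemma 3, $A_{u'}$ is a best subset of $D(u')$ of its size. Lemma 4 now gives $U(i\mid A_u)\le\tau_\ell$, proving the claim.

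After the last phase, $A_v$ has been built greedily with positive marginals, and every greedy continuation has nonpositive marginals. By Lemma 3, no subset of $D(v)$ of any size is better. ∎

**Theorem 4.** *Let $\mathcal V$ be GS. In every world where all bundle utilities are integer multiples of $\delta$ and no item has utility above $H$, StepDown$(H,\delta)$ gives every node zero regret. This holds for every network and allocation.*

*Proof.* Each interval $(\tau_\ell,\tau_{\ell-1}]$ contains at most one possible value of a marginal. So the levels separate every set, and Lemma 5 applies. ∎

**Corollary 1.** *Assume there is no noise. A monotone submodular $\mathcal V$ is GS if and only if, for all base prices, networks and allocations $\mathcal S$, some schedule has $\rho_\pi(\mathcal S)=F(\mathcal S)$.*

*Proof.* If $\mathcal V$ is GS, use as levels zero and all positive values of $U(i\mid A)$. These separate every set, so Lemma 5 applies. The converse is Theorem 2(a). ∎

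### 5.2 RandDown Algorithm

Theorem 4 needs discrete utilities, and the schedule in Corollary 1 may have exponentially many levels. Small random offsets remove both restrictions.

> **Algorithm 1: RandDown$(n,m,\bar u,\epsilon)$**
> 1. Set $K=\lceil9nm^2/\epsilon\rceil$ and $\delta=\epsilon\bar u/(3mK)$.
> 2. Let $H$ be the least multiple of $\delta$ with $H\ge3\bar u/\epsilon$.
> 3. Draw each $r_i$ independently and uniformly from $\{\delta,2\delta,\dots,K\delta\}$.
> 4. Return the markdown with offsets $r_i$ and levels $H,H-\delta,\dots,0$.

**Theorem 5.** *Let $\mathcal V$ be GS and $0<\epsilon<1$. RandDown uses $O(nm^3/\epsilon^3)$ levels. For every network on $n$ nodes and every allocation, each node has expected regret at most $\epsilon\bar u$.*

*Proof.* The number of levels is $H/\delta+1=O(mK/\epsilon^2)$. The diffusion coincides with the diffusion without offsets for the GS utility
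$$U'(I)=U(I)-\sum_{i\in I}r_i.$$

*Near-ties are rare.* Fix a world, a node $v$ and an item $j\in D(v)$. Run the greedy algorithm for $U'$ through all of $D(v)-j$, breaking ties by index. Call its successive bundles $G_0,G_1,\dots$. Call $(v,j,h)$ a *near-tie* if
$$\big|\,U'(j\mid G_h)-\big(U'(G_{h+1})-U'(G_h)\big)\big|\le\delta.$$
The sets $G_h$ and their utilities do not depend on $r_j$. Given the other offsets, a near-tie therefore occurs for at most three values of $r_j$. In every world, the probability that any near-tie occurs is at most $3nm^2/K\le\epsilon/3$.

*Without near-ties, greedy choices have a margin.* We claim that at each greedy step on $D(v)$, one item beats all others by more than $\delta$. Suppose this holds for the first $h$ steps, which produce $A$. Let $g$ have the largest marginal over $A$, and let $j$ be any other item of $D(v)\setminus A$. The greedy run on $D(v)-j$ makes the same first $h$ choices, and its next gain is $U'(g\mid A)$. Hence $U'(j\mid A)<U'(g\mid A)-\delta$, as claimed.

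*The regret.* Suppose there is no near-tie and $B_H$ does not occur. The margin gives separation for $\ell\ge2$, since those intervals have length $\delta$. For $\ell=1$, at most one item can have a marginal above $H$. By Lemma 5, each $A(v)$ maximizes $U'$ over the subsets of $D(v)$. Its regret under $U$ is then at most
$$\sum_ir_i\le mK\delta=\epsilon\bar u/3.$$

In all other cases the regret is at most $f(\mathbf I)$. Near-ties contribute at most $(\epsilon/3)\mathbb E[f(\mathbf I)]\le\epsilon\bar u/3$ to its expectation. By Lemma 2, $B_H$ contributes at most $\epsilon\bar u/3$. ∎

**Noise can replace the offsets.** Suppose each noise term has density at most $\gamma$. Repeat the proof with $\mathcal N(j)$ in place of $r_j$. It shows that plain StepDown$(H,\delta)$ gives all nodes zero regret with probability at least $1-2nm^2\gamma\delta-\Pr[B_H]$. This covers the configurations C1–C4 of [3], which have two items and Gaussian noise.

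### 5.3 GeoDown Algorithm

Say that items are in *matroid competition* if there is a matroid on $\mathbf I$ such that, in every world:

- $U$ is additive on independent sets;
- $U(i\mid A)\le0$ whenever $A$ is independent and $A+i$ is dependent.

Rank one gives pure competition. Other examples limit the number of items overall or within each category.

For $0<\epsilon,\zeta<1$, GeoDown$(\epsilon,\zeta)$ starts at level $H=2\bar u/\zeta$. It multiplies the level by $1-\epsilon$ until the level is at most $\zeta\bar u/(2m)$, and then finishes with level zero.

**Theorem 6.** *Under matroid competition, GeoDown uses $O(\epsilon^{-1}\log(2m/\zeta))$ levels. For every network and allocation, each node $v$ has expected regret at most $\epsilon\,\mathbb E[f(D(v))]+\zeta\bar u$.*

*Proof.* The number of levels follows from the definition.

By (A1), adopted bundles are independent. After the phase with level $\tau$, they contain only items of utility above $\tau$. By Lemma 1, the bundle of $v$ then spans the bundles of its live in-neighbors, as well as each item of utility above $\tau$ allocated to $v$. Spanning is transitive, so the bundle spans every item of $D(v)$ with utility above $\tau$.

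Let $O$ be an inclusion-minimal optimal subset of $D(v)$. By submodularity it is independent, and its items have positive utilities. For every level $\tau$, the final bundle $A(v)$ therefore has at least as many items above $\tau$ as $O$ has.

Sort both bundles by decreasing utility, and suppose $B_H$ does not occur. Let the $h$th item of $O$ have utility $z$.

- If $z>H$, it is the only such item, so it is also the first item of $A(v)$.
- If $\zeta\bar u/(2m)<z\le H$, some level lies in $[(1-\epsilon)z,z)$. The $h$th item of $A(v)$ has utility above that level.
- The remaining items of $O$ have total utility at most $\zeta\bar u/2$.

So the regret is at most $\epsilon f(D(v))+\zeta\bar u/2$. By Lemma 2, $B_H$ adds at most $\zeta\bar u/2$ in expectation. ∎

### 5.4 Seed Selection

The schedules above do not depend on the seeds, so seeds can be chosen as though blocking did not exist. Let $F^*$ be the largest value of $F(\mathcal S\cup\mathcal S^P)$ within the budgets. It is an upper bound on the optimum of Problem 1.

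We assume a value oracle for $\mathcal V$ and a sampler for the noise. We also assume that we know $\bar u$ and a number $\kappa\ge1$ with $\mathbb E[f(\mathbf I)^2]\le\kappa\bar u^2$. Without noise, $\kappa=1$ works.

**Theorem 7.** *Let $\mathcal V$ be GS and $0<\epsilon<1$. Under these assumptions, a randomized algorithm running in time polynomial in $n,m,\kappa$ and $1/\epsilon$ returns a feasible $\mathcal S$ and a markdown $\pi$ with*
$$\mathbb E[\rho_\pi(\mathcal S\cup\mathcal S^P)]\ge(1-1/e-\epsilon)F^*.$$
*If the items are also in matroid competition, $O(\epsilon^{-1}\log(2nm/\epsilon))$ levels suffice. Approximating Problem 1 within any constant above $1-1/e$ is NP-hard, even with one item.*

*Proof.* Every item has a seed in some feasible allocation, so $F^*\ge\max_i\mathbb E[U^+(i)]\ge\bar u/m$. Put $\epsilon'=\epsilon/(6nm)$. Then $n\epsilon'\bar u\le\epsilon F^*/6$.

Sample independent worlds. Let $\hat F$ be the sample average of $\sum_vf(D(v))$, where a world with $f(\mathbf I)>\kappa\bar u/\epsilon'$ counts as zero. By the second-moment bound, this truncation lowers the expectation by at most $n\epsilon'\bar u$.

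Each term lies in $[0,n\kappa\bar u/\epsilon']$. Apply Hoeffding's inequality and a union bound over the $2^{nm}$ allocations. With polynomially many samples, with probability at least $1-\epsilon/6$, every allocation satisfies
$$|\hat F-F|\le2n\epsilon'\bar u\le\epsilon F^*/3.$$

By Theorem 3, $\hat F(\,\cdot\cup\mathcal S^P)$ is nonnegative, monotone and submodular. By Lemma 3, it can be evaluated in polynomial time. The budgets form a partition matroid, so the algorithm of [17] maximizes this function within a factor $1-1/e$ in expectation. The resulting allocation satisfies
$$\mathbb E[F(\mathcal S\cup\mathcal S^P)]\ge(1-1/e-5\epsilon/6)F^*.$$

Now run RandDown independently with accuracy $\epsilon'$. Under matroid competition, run GeoDown$(\epsilon/12,\epsilon'/2)$ instead. In either case the expected total regret is at most $\epsilon F^*/6$.

With one item of utility 1, surcharges cannot help. Problem 1 is then influence maximization, which inherits the $1-1/e$ hardness of maximum coverage [1, 18]. ∎

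## 6 How Many Price Cuts Are Needed?

One might expect cuts of size $\delta$ to cause regret at most $\mathrm{poly}(n,m)\,\delta$, which would make the offsets unnecessary. This is false. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 8.** *For every $\delta>0$ and integer $J\ge4$, there are a noiseless GS instance with fewer than $4J$ items and $3J$ nodes, and an allocation, with the following properties. Every item has utility $O(\varphi^J\delta)$. For every $H$ above all item utilities, StepDown$(H,\delta)$ leaves some node with regret $\Omega(\varphi^J\delta)$.*

*Proof.* By scaling, assume $\delta=4$.

**Numbers.** Let $d_1=d_2=3$ and $d_t=d_{t-1}+d_{t-2}-1$. Then $(d_t-1)/2$ is the $t$th Fibonacci number, and $d_t\ge5$ for $t\ge3$. Define
$$l_t=h_t-d_t,\qquad h_{t+1}=l_t-5,$$
where $h_1$ is the least number congruent to $3.5$ modulo 4 for which $l_J>2$. Then $h_1=O(\varphi^J)$.

Write $[z]$ for the first phase whose level is below $z$. We have $[h_1]=[l_1]$ and $[h_2]=[l_2]$. Among the numbers used below, any two that differ by at least 4 belong to different phases.

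**Items.** There are slots $1,\dots,J$ and $3',\dots,(J-1)'$.

- For $1\le t\le J$, item $x_t$ fits slot $t$ with weight $h_t$. If $t<J$, it also fits slot $t+1$ with weight $l_{t+1}$. If $3\le t<J$, it also fits slot $t'$ with weight $h_{t+1}$.
- For $3\le t\le J$, item $y_t$ fits slot $t-2$ with weight $l_{t-2}$, and slot $t$ with weight $l_t-1$.
- For $4\le t\le J$, there are two *plugs* of weight $h_1+4$. One fits only slot $t-3$, and the other only slot $(t-1)'$.

Let $U(I)$ be the largest weight of an assignment of $I$ to distinct slots, with a penalty $M$ for each unassigned item. Take $M$ larger than the sum of all weights. Then $U(I)+M|I|$ is an assignment valuation. We use it as $\mathcal V$, with base price $M$ for each item.

**Network.** Take a path $v_3\to\dots\to v_J$. Seed $y_t$ and the plugs with index $t$ at $v_t$. Seed $x_t$ at the start of a private two-edge path into $v_{\max(t,3)}$. All edge probabilities are 1. Thus $x_t$ first reaches that node in round 3 of phase $[h_t]$.

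The plugs spread in phase $[h_1+4]$, before anything else is adopted. At $v_t$ they permanently occupy slots $1,\dots,t-3$ and $3',\dots,(t-1)'$. Call the other slots *open*.

**Claim.** Apart from plugs, $v_t$ adopts exactly the following items:

- $y_t$ in phase $[l_{t-2}]$;
- $x_{t-2}$ in phase $[l_{t-1}]$;
- $x_{t-1}$ in phase $[h_t]$;
- if $t<J$, $x_t$ in round 1 of phase $[h_{t+1}]$.

We use induction on $t$. For $t\ge4$, the claim for $v_{t-1}$ shows that $v_t$ receives $y_{t-1}$ in phase $[l_{t-3}]$, and $x_{t-3}$ after round 1 of phase $[l_{t-2}]$. It receives $x_{t-2}$ in phase $[h_{t-1}]$, and $x_{t-1}$ in round 2 of phase $[h_t]$. For $t=3$, the items $y_{t-1}$ and $x_{t-3}$ do not exist, and $x_1$ and $x_2$ arrive in round 3 of phases $[l_1]$ and $[l_2]$.

In both cases, $x_{t-2}$ arrives after round 1 of $[l_{t-2}]$ and before phase $[l_{t-1}]$. Likewise, $x_{t-1}$ arrives after round 1 of $[l_{t-1}]$ and by round 2 of $[h_t]$.

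*First adoption.* Through round 1 of $[l_{t-2}]$, the only candidates are $y_t$ and $y_{t-1}$. Their marginals are $l_{t-2}$ and $l_{t-1}-1$. So $v_t$ adopts $y_t$ alone in that round.

*Second adoption.* Given $y_t$, the marginals of $x_{t-2}$, $y_{t-1}$ and $x_{t-3}$ are $l_{t-1}$, $l_{t-1}-1$ and $l_t-1$. Given both $y_t$ and $x_{t-2}$, the marginals of $y_{t-1}$ and $x_{t-3}$ are $l_t+d_{t-2}-2$ and $l_t-1$. Both of these are at most $h_t-6$. So the next adoption is $x_{t-2}$ alone, in round 1 of $[l_{t-1}]$.

*Third adoption.* Now $y_t$ and $x_{t-2}$ occupy slots $t-2$ and $t-1$. The best way to add $x_{t-1}$ puts it in slot $t-1$, moves $x_{t-2}$ to slot $t-2$, and moves $y_t$ to slot $t$. Its marginal is
$$d_{t-1}+d_{t-2}+l_t-1=h_t.$$
So $v_t$ adopts it alone by round 2 of phase $[h_t]$, before $x_t$ arrives.

*Last adoption.* The three adopted items now need all of the slots $t-2,t-1,t$. The items $y_{t-1}$ and $x_{t-3}$ fit no other open slot, so they are never adopted. The same holds for $x_t$ when $t=J$. If $t<J$, then $x_t$ has marginal $h_{t+1}$ through slot $t'$, and it is adopted in round 1 of $[h_{t+1}]$. This proves the claim.

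At $v_J$, replacing $y_J$ by $x_J$ would gain $h_J-(l_J-1)=d_J+1=\Omega(\varphi^J)$. ∎

Small offsets fixed in advance do not help. Raising each item's value by its offset reproduces the same diffusion, and the lower bound on regret falls by at most the largest offset.

Finally, a bounded number of cuts is insufficient even if the host knows the entire instance.

**Theorem 9.** *For infinitely many $n$, there are a noiseless pure-competition instance with $\Theta(\log n)$ items and an allocation $\mathcal S$ with the following property. Every schedule whose surcharges never increase, and which uses at most $k$ distinct surcharge vectors, has $\rho_\pi(\mathcal S)=O(k/\log n)F(\mathcal S)$.*

*Proof.* Use a unit-demand valuation in which item $i\in\{1,\dots,m\}$ has value $1+2^{-i}$ and price 1. Seed item $i$ at a node $a_i$. Create hubs $c_1,\dots,c_m$, where $c_j$ points to $m^32^j$ leaves. For $j\le i$, join $a_i$ to $c_j$ by a private path of length $m+1-i$. All edge probabilities are 1. Then $m=\Theta(\log n)$ and $F(\mathcal S)\ge m^4$.

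A seed can adopt only in the first round or when the surcharges change. So the items leave their seeds in at most $k$ batches. Surcharges never rise, so a released item travels without delay, and a hub adopts as soon as anything reaches it.

Within a batch, the item of largest index reaches a hub strictly before any other item of that batch. Hence at most $k$ different items are adopted by hubs. Such an item $i$ yields at most $\sum_{j\le i}m^32^{j-i}<2m^3$ at the leaves. There are at most $3m^3$ other nodes, each with utility below 1. So the welfare is at most $(2k+3)m^3$. ∎

## 7 Conclusions and Future Work

For gross substitutes, item blocking comes from the order in which users decide, and a falling public price corrects that order throughout the network. Welfare can then be brought arbitrarily close to a monotone submodular function. For other submodular valuations, a user's best bundle may omit an item that her followers need, and no schedule can resolve that conflict.

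The positive results rely on the shared utility and myopic users of UIC, and on refunding the surcharges. They also attach no cost to delay. It would be useful to know what survives when users can wait strategically. The number of levels is also unsettled for general gross substitutes: our upper bound is polynomial, while our lower bound for arbitrary nonincreasing schedules is logarithmic.
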